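# Robust Principal Component Pursuit under an Unknown Noise Law via Frequency Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $m\times n$ data matrix, $m\ge n$, which is the sum of an incoherent low-rank matrix, a sparse matrix, and i.i.d. noise. The sparse matrix may fill a small constant fraction of every row and column, and is arbitrary apart from being independent of the noise. We propose a polynomial-time alternating scheme that is told nothing about the noise law. For every law, it returns an estimate of the low-rank component, up to an unidentifiable additive constant, together with an entrywise error bound that is valid with high probability. The size of this bound is controlled by the energy of the characteristic function of the noise on dyadic frequency bands. For fixed incoherence and outlier fraction, a mild bound on the signal size, and noise whose characteristic function decays regularly at a polynomial or exponential rate, the bound is minimax optimal up to a constant, even among estimators that know the law. In particular, the optimal error is of order $(\log m)/n$ for uniform noise and $((\log m)/n)^{1/3}$ for Laplace noise. In contrast, rank- and cardinality-constrained least squares is inconsistent for these laws.

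**Keywords:** Matrix decomposition, low-rank matrix, sparse matrix, unknown noise, characteristic function, minimax rate.

**AMS subject classification:** 15A83, 62C20, 62F35, 62H25, 65K10.

## 1 Introduction

Robust principal component pursuit (RPCP) [5, 6] seeks a low-rank matrix $A$ in data $Z=A+B+N$, where $B$ is sparse and $N$ is dense noise. Hintermüller and Wu [14] approach this task through the problem

$$
\text{minimize }\ \tfrac12\|\hat A+\hat B-Z\|_F^2+\tfrac{\mu}{2}\|\hat A\|_F^2\quad\text{subject to }\ \operatorname{rank}\hat A\le r,\ \ \|\hat B\|_0\le s. \tag{1}
$$

They study the convergence of an alternating scheme to stationary points of (1), and test it on noisy data with a fixed percentage of outliers. This leaves open how accurately $A$ itself can be recovered in that regime, by (1) or by any other method.

Without noise, exact recovery is possible when the fraction $\alpha$ of outliers in each row and column is at most a small multiple of $1/\nu$, where $\nu$ is the product of rank and incoherence [15, 20]. With noise, the error bounds per entry in [2, 17] contain a term of order at least $\sqrt\alpha$, which persists as the matrix grows. Shen and Xia [22] reduce this floor to order $\alpha$ and show that it is optimal under Huber's contamination model. The floor disappears if the outliers have random signs or a symmetric distribution [7, 10]. When there are no outliers, a regular non-Gaussian noise density can be exploited [21], and even learned from the data [19], which improves on the singular value decomposition by a constant factor.

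In the additive model, however, the outliers carry the same noise as all other entries. For estimating a location parameter, this is known to remove the floor. Building on the Fourier approach of Cai and Jin [4], Kotekal and Gao [18] found the sharp logarithmic rate for Gaussian noise. Other laws are treated in [9, 16, 18], and [9] gives qualitatively matching bounds for general laws. These works are the closest to ours. They take the noise law as given, at least up to scale.

In this paper we show that RPCP needs no knowledge of the noise law, because the residuals of a rough fit reveal enough about it to double the accuracy of the fit. The resulting scheme certifies its own entrywise error for every i.i.d. noise law, with no assumption of symmetry, moments, or a density (Theorem 3.2). We require $\alpha\le c_0/\nu$, where $\nu$ refers to the singular subspaces enlarged by the constant vectors, and we measure the error up to an additive constant. For symmetric noise, neither the enlargement nor the constant is needed.

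For fixed $\nu\ge6$ and $\alpha>0$, and entries of $A$ of size at most $e^{o(n/\log m)}$, this one scheme attains all of the following minimax rates as $n/\log m\to\infty$ (Theorem 4.1).

| noise law | optimal entrywise error |
|---|---|
| uniform, exponential | $(\log m)/n$ |
| Laplace, triangular | $((\log m)/n)^{1/3}$ |
| gamma with shape $\beta\ge1$ | $((\log m)/n)^{1/(2\beta-1)}$ |
| Cauchy, logistic | $1/\log(n/\log m)$ |
| Gaussian | $1/\sqrt{\log(n/\log m)}$ |

For square matrices, the first rate is far below the classical rate $n^{-1/2}$ of principal component analysis without outliers. Components with singular values of order $\log n$ are then recovered from noise of spectral norm of order $\sqrt n$.

Section 2 sets up the model and proves the lower bound. Section 3 presents and analyzes the scheme. The rates are derived in section 4, and the Appendix shows that (1) is inconsistent.

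## 2 Robust principal component pursuit under unknown noise

Let $2\le n\le m$ and
$$Z=A+B+N,$$
where $A$ and $B$ are deterministic and the entries of $N$ are independent with a common law $F$. Thus $B$ may be chosen with knowledge of $A$ and $F$, but not of the realization of $N$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest modulus of an entry. The all-ones vector and matrix are $\mathbf 1$ and $J$. Constants are absolute unless they carry the subscript $F$, and $C$, $C_F$, $c_F$ may change from line to line.

For $\nu\ge1$, a pair of subspaces $\mathcal U\subset\mathbb R^m$, $\mathcal V\subset\mathbb R^n$ is *$\nu$-incoherent* if
$$\|P_{\mathcal U}e_i\|_2^2\le\nu/m,\qquad \|P_{\mathcal V}e_j\|_2^2\le\nu/n\qquad\text{for all }i,j.$$
Both dimensions are then at most $\nu$. Let $\mathcal M(\nu)$ be the set of matrices whose column and row spaces lie in such a pair with $\mathbf 1\in\mathcal U$ and $\mathbf 1\in\mathcal V$. Let $\mathcal N(\alpha)$ be the set of matrices with at most $\alpha n$ nonzero entries per row and $\alpha m$ per column.

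When $F$ is unknown, a constant can be moved between $A$ and $N$. We therefore use the losses
$$d_\infty(\hat A,A)=\min_{c\in\mathbb R}\|\hat A-A-cJ\|_\infty,\qquad d_2(\hat A,A)=\min_{c\in\mathbb R}\frac{\|\hat A-A-cJ\|_F}{\sqrt{mn}},$$
which satisfy $d_2\le d_\infty$.

Let $\varphi(t)=\int e^{itx}\,dF(x)$. Our first result says that no estimator resolves $A$ on a scale finer than $\alpha/T$ if $\varphi$ has little energy beyond the frequency $T$. Matching two characteristic functions on an interval is the standard device for such bounds [4, 9, 18].

**Theorem 2.1.** *Let $0<\alpha\le1$, $\alpha n\ge C\log m$, and $T\ge1$. Suppose that $\varphi$ is continuously differentiable on $[T,\infty)$ and*
$$\Sigma(T):=\int_T^\infty\big(|\varphi|^2+|\varphi'|^2\big)\,dt\le c_F\,\frac{\alpha\log m}{n}. \tag{2}$$
*Then for every estimator $\hat A$, which may depend on $F$, there are $B\in\mathcal N(\alpha)$ and a rank-one $A\in\mathcal M(6)$ with $\|A\|_\infty\le1$ such that $d_\infty(\hat A,A)\ge\alpha/(CT)$ with probability at least $1/2$. If (2) holds without the factor $\log m$, the same conclusion holds for $d_2$.*

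*Proof.* Fix an even real Schwartz function $k$ whose Fourier transform $\hat k$ equals $1$ on $[-1,1]$. Put
$$h=\frac{\alpha}{T\max(3,\,2\|k'\|_{L^1})},\qquad w(x)=Tk(T(x-h))-Tk(Tx).$$
Then $\int w=0$ and $\|w\|_{L^1}\le\alpha/2$. Hence the positive and negative parts $w_\pm$ have the same mass $b\le\alpha/4$. With $\mathcal C$ the standard Cauchy law and $z=1+b+\alpha/4$, define the probability measures
$$\Lambda_0=z^{-1}\big(\delta_0+w_++\tfrac\alpha4\mathcal C\big),\qquad \Lambda_1=z^{-1}\big(\delta_h+w_-+\tfrac\alpha4\mathcal C\big),$$
and let $P_0=\Lambda_0*F$, $P_1=\Lambda_1*F$.

The Fourier transform of $P_1-P_0$ is
$$z^{-1}(e^{ith}-1)\big(1-\hat k(t/T)\big)\varphi(t).$$
It vanishes on $[-T,T]$. Elsewhere, it and its derivative are bounded by $C(|\varphi|+|\varphi'|)$. By Plancherel's theorem, $P_1-P_0$ has a density $v$ with $\int(1+x^2)v^2\,dx\le C\Sigma(T)$. The Cauchy component gives $P_0\ge c_F\,\alpha(1+x^2)^{-1}dx$. Therefore
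$$\mathrm{KL}(P_1\|P_0)\le\chi^2(P_1\|P_0)\le C_F\,\Sigma(T)/\alpha. \tag{3}$$

For $x\in\{0,1\}^m$ let $y_i=2(-1)^i+x_i$ and $A^x=h\,y\mathbf 1^\top$, so that $\|A^x\|_\infty\le1$. By the hypothesis on $\alpha n$ we may assume $m\ge256$. With $\bar y$ the mean of $y$, we have $|y_i-\bar y|\le3+2/m$ and $\sum_i(y_i-\bar y)^2\ge\frac92\lfloor m/2\rfloor$. Taking $\mathcal U=\operatorname{span}(\mathbf 1,y)$ and $\mathcal V=\operatorname{span}(\mathbf 1)$ shows that $A^x\in\mathcal M(6)$.

Draw the entries of $B$ independently of each other and of $N$, so that $hx_i+B_{ij}$ has law $\Lambda_{x_i}$. Each entry is nonzero with probability at most $\alpha/2$. Chernoff's bound gives
$$\mathbb P\big(B\notin\mathcal N(\alpha)\big)\le2me^{-\alpha n/6}\le1/4.$$
The resulting law $\mathbb P_x$ of $Z$ satisfies $\mathrm{KL}(\mathbb P_x\|\mathbb P_0)=n\|x\|_0\,\mathrm{KL}(P_1\|P_0)$.

Let $x$ be uniform on the $m$ coordinate vectors. The corresponding matrices $A^x$ have mutual $d_\infty$-distance $h$. For $c_F$ small, (2) and (3) bound the divergences by $(\log m)/100$. Fano's inequality [24, Chapter 2] then gives $d_\infty(\hat A,A^x)\ge h/2$ with probability at least $3/4$. Discarding the event $B\notin\mathcal N(\alpha)$ and averaging over $(x,B)$ proves the first claim.

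For the second claim, let $m'=\lfloor m/2\rfloor$. Let $x$ be uniform on a set of at least $2^{m'/8}$ vectors supported on the first $m'$ coordinates, with mutual Hamming distances at least $m'/8$ [24, Lemma 2.9]. If two of them differ in $\varrho m$ places, then $1/17\le\varrho\le1/2$, and the $d_2$-distance of their matrices is at least $h\sqrt{\varrho-\varrho^2}\ge h/6$. The divergences are now at most $m'/100$, and the same argument applies. $\square$

The upper bound will involve the energy of $\varphi$ on single octaves. For $T>0$ and a complex function $u$, put $\|u\|_T^2=\int_1^2|u(Ts)|^2\,ds$, and define
$$a(T)=\|\varphi\|_T,\qquad q(T)=\sup_xF\big([x,x+1/T]\big),\qquad \gamma(T)=\frac{q(T)+a(T)}{a(T)^2}\in[1,\infty]. \tag{4}$$
These quantities do not change when $F$ is translated. Up to logarithmic and accuracy factors, $\gamma(T)$ is the number of entries per row that our scheme consumes at frequency $T$.

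## 3 An alternating scheme with frequency continuation

We keep the two-block structure used for (1). The low-rank step remains a truncated singular value decomposition. The sparse projection is replaced by a bounded nonlinear function $\psi$, which is learned from the current residuals at a frequency that doubles in every round.

### 3.1 The scheme and its convergence property

Let $C_1\ge1$ and $\kappa\in(0,1]$ be the absolute constants of Lemmas 3.4 and 3.6 below, and set
$$L=21/\kappa,\qquad c_0=(200L)^{-2},\qquad c_1=c_0/(100C_1^2).$$
The scheme reads entries of $Z$ only when it needs them.

**Algorithm 3.1** (Frequency continuation).

Choose $\nu\ge1$, $M>0$, and $0<\varepsilon\le c_0/\nu$. Put
$$\eta=c_0/\nu,\qquad R=C_1^2\varepsilon^{-2}\log m,\qquad \theta_k=2^{-k}M,\qquad T_k=L\varepsilon/\theta_k.$$
Start from $A^0=0$ with all entries unread. For $k=1,2,\dots$:

1. Apply Algorithm 3.3 to $Z-A^{k-1}$ at frequency $T_k$, obtaining $\psi$ and $\tilde\gamma$. Set $p=R\tilde\gamma/n$.
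2. Select each unread position independently with probability $p$, and read it. Set $Y_{ij}=A^{k-1}_{ij}+p^{-1}\psi(Z_{ij}-A^{k-1}_{ij})$ at the selected positions and $Y_{ij}=A^{k-1}_{ij}$ elsewhere.
3. Obtain $A^k$ from $Y$ by deleting all singular values that do not exceed $\theta_k\sqrt{mn}$.

Stop as soon as Algorithm 3.3 requires more than $mn$ draws, or $p>1$, or more than a fraction $\eta$ of some row or column has been read. Return the index $\hat K$ of the last completed round (zero if there is none) and $\hat A=A^{\hat K}$.

**Theorem 3.2.** *Let $A\in\mathcal M(\nu)$ with $\|A\|_\infty\le M$, let $B\in\mathcal N(\alpha)$, and let $\alpha\le\varepsilon\le c_0/\nu$. For every noise law $F$, the following statements hold with probability at least $1-m^{-5}$.*

*i. The output satisfies $\operatorname{rank}\hat A\le\operatorname{rank}A+1$ and*
$$d_\infty(\hat A,A)\le40\nu\,\theta_{\hat K}=40L\,\nu\varepsilon/T_{\hat K}. \tag{5}$$

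*ii. We have $\hat K\ge K$ for every $K$ such that*
$$\sum_{k=1}^K\gamma(T_k)\le c_1\frac{\varepsilon^2n}{\nu\log m}. \tag{6}$$

*If $F$ is symmetric about $0$ and $\tilde\varphi$ is replaced by its real part in Algorithm 3.3, then the same holds with $\|\hat A-A\|_\infty$ on the left of (5). In that case $\mathcal U$ and $\mathcal V$ need not contain $\mathbf 1$.*

The right-hand side of (5) is computed by the algorithm, so it is an error certificate that does not depend on knowing $F$. Each completed round reads a new entry, so at most $m^2$ rounds are started. All integrals below are finite sums of elementary functions. The scheme therefore uses polynomially many real operations and singular value decompositions.

We analyze the two subproblems in sections 3.2 and 3.3, and prove Theorem 3.2 in section 3.4.

### 3.2 Residual ($\psi$-)subproblem

The function $\psi$ is a superposition of sine waves with phases and amplitudes taken from the residuals. Sine scores go back to Andrews [3]. Fitting a model by sharpening the distribution of its residuals is also the idea behind error-entropy minimization [11].

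**Algorithm 3.3** ($\psi$-subproblem solver).

Let a residual matrix and a frequency $T$ be given. Let $S$ be the set of positions that are unread when the call begins.

1. Draw positions uniformly from $S$, with replacement, and read their residuals $y_1,y_2,\dots$. After $\ell$ draws put $\tilde\varphi(t)=\ell^{-1}\sum_{j\le\ell}e^{ity_j}$ and $\tilde a=\|\tilde\varphi\|_T$. Continue until $\ell\tilde a^2\ge R$.
2. Let $\tilde q$ be the largest fraction of $y_1,\dots,y_\ell$ contained in a closed interval of length $1/T$. Return $\tilde\gamma=(\tilde q+\tilde a)/\tilde a^2$ and
$$\psi(y)=\frac1{TD}\operatorname{Im}\int_1^2\overline{\tilde\varphi(Ts)}\,e^{iTsy}\,ds,\qquad\text{where } D=\int_1^2s\,|\tilde\varphi(Ts)|^2\,ds\ge\tilde a^2.$$

The stopping rule of Algorithm 3.1 ensures $|S|\ge mn/2$. The scheme chooses what to read using only entries already read and its own randomness. Hence, conditionally on its history, the noise variables at unread positions are still independent with law $F$.

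**Lemma 3.4.** *Suppose that the residuals on $S$ are independent, and let $G$ be the average of their laws, with characteristic function $\varphi_G$. Let $G_\ell$ be the empirical law of the first $\ell$ terms of an unending sequence of draws. There is an absolute constant $C_1\ge 1$ such that, with probability at least $1-m^{-10}$, for all $\ell\le mn$,*
$$\max\Big\{\|\varphi_{G_\ell}-\varphi_G\|_T,\ \sup_{I}|G_\ell(I)-G(I)|\Big\}\le C_1\sqrt{\frac{\log m}{\ell}}=\varepsilon\sqrt{R/\ell}, \tag{7}$$
*where $I$ ranges over intervals.*

*Proof.* First consider any $\ell$ independent variables, and compare their empirical law with their average law. The first discrepancy in (7) has second moment at most $1/\ell$. For the second, symmetrize and order the variables. A signed sum over an interval is then a difference of two partial sums of a random walk, so Doob's inequality bounds the expected discrepancy by $8/\sqrt\ell$. Changing one variable changes either discrepancy by at most $2/\ell$. By the bounded differences inequality, both are at most $C\sqrt{(\log m)/\ell}$ with probability at least $1-m^{-20}$.

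Apply this to the $|S|\ge mn/2$ residuals on $S$. Then condition on these residuals and apply it to the draws, for each $\ell\le mn$. The triangle inequality and a union bound give (7). $\square$

The law $G$ is blurred by the current error and contaminated by outliers. The next lemma shows that it can nevertheless stand in for $F$. The reason is that both effects change the characteristic function by a *factor* close to one, however small $\varphi$ may be.

**Lemma 3.5.** *Let $B\in\mathcal N(\alpha)$ with $\alpha\le\varepsilon$. Suppose that the residual matrix is $\Delta+B+(N-cJ)$, where $\Delta$ and $c$ are determined by the history and*
$$\sum_{(i,j)\in S}\Delta_{ij}=0,\qquad T\|\Delta\|_\infty\le1,\qquad T^2\|\Delta\|_F^2\le\varepsilon mn. \tag{8}$$
*On the event (7), the following statements hold.*

*i. If $5R/a(T)^2\le mn$, the criterion in step 1 is met after at most $5R/a(T)^2$ draws.*

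*ii. If the criterion is met within $mn$ draws, then $\tilde\gamma\le4\gamma(T)$. Moreover, for all real $x$, the function $g(x)=\int\psi(x+y-c)\,dF(y)$ satisfies*
$$|g(x)|\le\frac{1+17\varepsilon}{T},\qquad |g(x)-x|\le\frac{17\varepsilon}{T}+T^2|x|^3, \tag{9}$$
*and*
$$|\psi(x)|\le\frac{\tilde\gamma}{T},\qquad \int\psi(x+y-c)^2\,dF(y)\le\frac{200\,\tilde\gamma}{T^2}. \tag{10}$$

*Proof.* Write $a=a(T)$, $q=q(T)$, and $\varphi_c(t)=e^{-itc}\varphi(t)$. Let $\Lambda$ be the empirical law of the entries of $\Delta+B$ on $S$, so that $\varphi_G=\varphi_c\varphi_\Lambda$. At most a fraction $2\alpha$ of $S$ carries outliers. By (8) and the inequality $|e^{ix}-1-ix|\le x^2/2$,
$$|\varphi_\Lambda(t)-1|\le4\alpha+\frac{t^2\|\Delta\|_F^2}{2|S|}\le8\varepsilon\qquad(T\le t\le2T).$$
Together with (7), this gives after $\ell$ draws
$$\|\tilde\varphi-\varphi_c\|_T\le8\varepsilon a+\varepsilon\sqrt{R/\ell}. \tag{11}$$
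For $\ell=\lceil4R/a^2\rceil\le5R/a^2$, it follows that $\tilde a\ge a/2$, and hence $\ell\tilde a^2\ge R$. This proves (i).

When the criterion is met we have $\sqrt{R/\ell}\le\tilde a$. Since $\varepsilon\le c_0$, (11) yields
$$a/2\le\tilde a\le2a,\qquad \|\tilde\varphi-\varphi_c\|_T\le17\varepsilon\tilde a. \tag{12}$$

Let $q_G$ be the largest $G$-mass of a closed interval of length $1/T$. Convolution does not increase this quantity, so $q_G\le q$. At least half of the mass of $\Lambda$ lies in $[-1/T,1/T]$, and an interval of length $3/T$ is covered by three of length $1/T$, so $q\le6q_G$. By (7), $|\tilde q-q_G|\le\varepsilon\tilde a$. Consequently,
$$q\le6(\tilde q+\tilde a),\qquad \tilde\gamma\le\frac{q}{\tilde a^2}+\frac{1+\varepsilon}{\tilde a}\le4\gamma(T).$$

Next, compare
$$g(x)=\frac1{TD}\operatorname{Im}\int_1^2\overline{\tilde\varphi(Ts)}\,\varphi_c(Ts)\,e^{iTsx}\,ds\qquad\text{with}\qquad \tilde g(x)=\frac1{TD}\int_1^2|\tilde\varphi(Ts)|^2\sin(Tsx)\,ds.$$
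By (12) and the Cauchy–Schwarz inequality, $|g-\tilde g|\le17\varepsilon/T$. Clearly $|\tilde g|\le1/T$. The definition of $D$ and $|\sin x-x|\le|x|^3/6$ give $|\tilde g(x)-x|\le T^2|x|^3$. This proves (9).

Finally, write $\psi(y)=\operatorname{Im}u(Ty)/(TD)$ with $u(y)=\int_1^2\overline{\tilde\varphi(Ts)}e^{isy}\,ds$. Since $|u|\le\tilde a$, we have $|\psi|\le1/(T\tilde a)\le\tilde\gamma/T$. For the second moment we use Gallagher's large sieve argument [13]. Plancherel's theorem gives $\|u\|_{L^2}^2=2\pi\tilde a^2$ and $\|u'\|_{L^2}\le2\|u\|_{L^2}$, so
$$\sum_{j\in\mathbb Z}\ \sup_{[j,j+1]}|u|^2\le\int\big(|u|^2+2|u||u'|\big)\le10\pi\tilde a^2.$$
If $y$ has law $F$, then $T(x+y-c)$ lies in any one interval $[j,j+1]$ with probability at most $q$. The integral in (10) is therefore at most $10\pi q/(T\tilde a)^2\le60\pi\tilde\gamma/T^2$. $\square$

### 3.3 Low-rank matrix ($A$-)subproblem

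For an $m\times n$ matrix $\Delta$, let $\|\Delta\|_\star$ be the least $\theta\ge0$ such that $\|\Delta\|_\infty\le\nu\theta$ and the average of $\Delta_{ij}^2$ along each row and each column is at most $\nu\theta^2$. This is a norm, and $\|\Delta\|_\star\le\|\Delta\|_\infty/\sqrt\nu$.

The following lemma controls step 3 of Algorithm 3.1 in this norm, with no assumption on spectral gaps. Its proof adapts the series expansion used in [8, 20] and a leave-one-out argument of the kind used in [1].

**Lemma 3.6.** *There is an absolute constant $\kappa\in(0,1]$ with the following property. Let the column and row spaces of $X$ lie in a $\nu$-incoherent pair, and let $\theta>0$. Suppose that $E$ is deterministic and that the average of $|E_{ij}|$ along each row and each column is at most $\kappa\theta$. Suppose that $W$ has independent centered entries with*
$$\mathbb EW_{ij}^2\le\frac{\kappa^2n\theta^2}{\log m},\qquad |W_{ij}|\le\frac{\kappa n\theta}{\log m}.$$
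*Let $\hat X$ be obtained from $X+E+W$ by deleting the singular values that do not exceed $\tau=\theta\sqrt{mn}$. Then, with probability at least $1-m^{-10}$, we have $\operatorname{rank}\hat X\le\operatorname{rank}X$ and $\|\hat X-X\|_\star\le40\theta$.*

*Proof.* Boldface denotes symmetric dilations, such as $\mathbf X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Put $H=\mathbf E+\mathbf W$. Let $Q$ be block diagonal, with orthonormal bases of $\mathcal U$ and $\mathcal V$ as its blocks. Set $w_i=\sqrt{\nu/m}$ for the first $m$ indices and $w_i=\sqrt{\nu/n}$ for the last $n$. Then
$$\|e_i^\top Q\|_2\le w_i,\qquad \|Q\|_F^2\le2\nu,\qquad \sum_{i'}|\mathbf E_{ii'}|w_{i'}\le\kappa\tau w_i,\qquad \theta\sqrt{n\nu}\le\tau w_i. \tag{13}$$
In particular, $\|\mathbf E\|_2\le\kappa\tau$ by Schur's test.

(Step 1). We show that, with the stated probability,
$$\|H\|_2\le\tau/4,\qquad \|e_i^\top H^jQ\|_2\le(\tau/2)^jw_i\quad\text{for all }i\text{ and all }j\ge0. \tag{14}$$

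We use the matrix Bernstein inequality [23, Theorem 1.6] in the following form. Let $S_l$ be independent centered matrices with at most $2m$ rows and columns and $\|S_l\|_2\le b$. If $\sum\mathbb ES_lS_l^\top$ and $\sum\mathbb ES_l^\top S_l$ have norm at most $\sigma^2$, then $\|\sum S_l\|_2\le C(\sigma\sqrt{\log m}+b\log m)$ with probability at least $1-m^{-20}$.

Let $\Pi_i=I-e_ie_i^\top$ and $Q^{(i,j)}=(\Pi_iH\Pi_i)^j\Pi_iQ$. This matrix is independent of the $i$-th row of $\mathbf W$. Hence, with probability at least $1-m^{-10}$, we have $\|\mathbf W\|_2\le C\kappa\tau$ and
$$\|e_i^\top\mathbf WQ^{(i,j)}\|_2\le C\kappa\theta\Big(\sqrt n\,\|Q^{(i,j)}\|_F+n\max_{i'}\|e_{i'}^\top Q^{(i,j)}\|_2\Big) \tag{15}$$
for all $i$ and all $j\le\log_2m$. For small $\kappa$, the first bound in (14) follows. It implies the second for $j\ge\log_2m$, because then $2^{-j}\le w_i$.

For smaller $j$ we argue by induction, starting from (13). Assume the second bound in (14) for all powers up to $j$. Inserting $I=\Pi_i+e_ie_i^\top$ repeatedly gives
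$$\Pi_iH^jQ-Q^{(i,j)}=\sum_{l<j}(\Pi_iH\Pi_i)^{j-1-l}\,\Pi_iHe_i\,(e_i^\top H^lQ).$$
The spectral norm of this difference is at most $\sum_{l<j}(\tau/4)^{j-l}(\tau/2)^lw_i\le(\tau/2)^jw_i$. Thus every row of $Q^{(i,j)}$ has norm at most $2(\tau/2)^j\sqrt{\nu/n}$. Also $\|Q^{(i,j)}\|_F\le(\tau/2)^j\sqrt{2\nu}$. By (13), the right-hand side of (15) is at most $C\kappa\tau(\tau/2)^jw_i$.

Since $\mathbf W$ has zero diagonal,
$$e_i^\top H^{j+1}Q=e_i^\top\mathbf EH^jQ+e_i^\top\mathbf WQ^{(i,j)}+e_i^\top\mathbf W\big(\Pi_iH^jQ-Q^{(i,j)}\big).$$
Each term has norm at most $C\kappa\tau(\tau/2)^jw_i$, the first by (13) and the induction hypothesis. This closes the induction for small $\kappa$.

(Step 2). Assume (14). The rank bound follows from Weyl's inequality. The matrix $\hat{\mathbf X}$ is the sum of $\lambda xx^\top$ over the orthonormal eigenpairs of $\mathbf X+H$ with $|\lambda|>\tau$. Each such pair satisfies $x=\sum_{j\ge0}\lambda^{-j-1}H^j\mathbf Xx$. With $\dagger$ denoting the pseudoinverse, we obtain
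$$\hat{\mathbf X}=\sum_{j,l\ge0}H^j\,\mathbf X(\hat{\mathbf X}^\dagger)^{j+l+1}\mathbf X\,H^l.$$

Put $\Xi=\mathbf X-\hat{\mathbf X}$. Then $\|\Xi\|_2\le2\tau$ and $\|\hat{\mathbf X}^\dagger\|_2\le1/\tau$, so $\|\mathbf X\hat{\mathbf X}^\dagger\|_2\le3$. For $j+l\ge1$ it follows that
$$\|\mathbf X(\hat{\mathbf X}^\dagger)^{j+l+1}\mathbf X\|_2\le9\tau^{1-j-l}.$$
With $P$ the projection onto the range of $\hat{\mathbf X}$, the matrix
$$\mathbf X\hat{\mathbf X}^\dagger\mathbf X-\mathbf X=P\Xi+\Xi P+\Xi\hat{\mathbf X}^\dagger\Xi-\Xi$$
has norm at most $10\tau$. Since $\mathbf X=QQ^\top\mathbf XQQ^\top$, we conclude that
$$\hat{\mathbf X}-\mathbf X=\sum_{j,l\ge0}H^jQ\,\Gamma_{jl}\,Q^\top H^l\qquad\text{with }\|\Gamma_{jl}\|_2\le10\tau^{1-j-l}.$$
By (14), the $(i,i')$ entry of this sum is at most $40\tau w_iw_{i'}$ in modulus, and its $i$-th row has norm at most $40\tau w_i$. These bounds give $\|\hat X-X\|_\star\le40\theta$. $\square$

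### 3.4 Proof of Theorem 3.2

(i). We show by induction that after every completed round there is a number $c$, determined by the history, with
$$\|A+cJ-A^k\|_\star\le40\theta_k. \tag{16}$$
For $k=0$ this holds with $c=0$.

Assume (16) for $k-1$, condition on the history, and write $\theta=\theta_k$ and $T=T_k$. The matrix $\Delta=A+cJ-A^{k-1}$ satisfies $\|\Delta\|_\star\le80\theta$. Since $|S|\ge mn/2$, its mean over $S$ is at most $80\sqrt{2\nu}\,\theta$ in modulus. Change $c$ so that this mean vanishes. Then $\|\Delta\|_\star\le200\theta$. From $T\theta=L\varepsilon$, $\nu\varepsilon\le c_0$, and $\nu\eta=c_0$, we get
$$T\|\Delta\|_\infty\le1,\qquad \eta T\|\Delta\|_\infty\le\varepsilon,\qquad T^2\operatorname{avg}\Delta_{ij}^2\le\varepsilon, \tag{17}$$
where the average is along any row or column. In particular, (8) holds. The conclusions of Lemma 3.5 are therefore valid except with probability $m^{-10}$.

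Suppose that step 2 is reached. Condition on a history up to that point for which (9) and (10) hold, and let $S'$ be the set of unread positions. Write
$$Y=(A+cJ)+E+W,$$
where $W$ is $Y$ minus its conditional mean. Then $E_{ij}=g(\Delta_{ij}+B_{ij})-\Delta_{ij}$ on $S'$, and $E_{ij}=-\Delta_{ij}$ elsewhere. By (9) and (17),
$$|E_{ij}|\le\frac{17\varepsilon}T+T^2|\Delta_{ij}|^3+\frac2T\,1_{\{B_{ij}\ne0\}}+\|\Delta\|_\infty1_{\{(i,j)\notin S'\}}.$$
At most a fraction $\eta$ of any row or column lies outside $S'$. By (17), the average of $|E_{ij}|$ along any row or column is thus at most
$$(17\varepsilon+\varepsilon+2\alpha+\varepsilon)/T\le21\theta/L=\kappa\theta.$$

The entries of $W$ are independent and centered. By (10) and $p=R\tilde\gamma/n$,
$$\mathbb EW_{ij}^2\le\frac{200n}{T^2R}\le\frac{\kappa^2n\theta^2}{\log m},\qquad |W_{ij}|\le\frac{2n}{TR}\le\frac{\kappa n\theta}{\log m}.$$
Because $\mathcal U$ and $\mathcal V$ contain $\mathbf 1$, Lemma 3.6 applies to $X=A+cJ$. The probability that round $k$ is completed and violates (16) or the rank bound is therefore at most $m^{-10}$. Over at most $m^2$ rounds, all failure probabilities sum to at most $2m^{-8}$. This proves (5).

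(ii). Let $K$ be the largest index satisfying (6). We may assume $K\ge1$. Condition (6) reads
$$\sum_{k\le K}\gamma(T_k)\le\frac{\eta n}{100R}.$$
Since $\gamma\ge1$, it implies $\eta n\ge100\log m$. It also implies $1/a(T_k)\le\gamma(T_k)\le m$, and hence $a(T_k)^{-2}\le m\gamma(T_k)$ for $k\le K$. On the event of part (i), Lemma 3.5 bounds the numbers of draws $\ell_k$ and the probabilities $p_k$ in those rounds $k\le K$ that are started:
$$\sum_k\ell_k\le5Rm\sum_{k\le K}\gamma(T_k)\le\frac{\eta mn}{20},\qquad \sum_kp_k\le\frac{4R}n\sum_{k\le K}\gamma(T_k)\le\frac\eta{25}.$$
The first two stopping criteria are thus not triggered in these rounds.

For the third criterion, fix a row and process the draws and selections one at a time. Let $U$ count those that hit the row, and let $V$ be the sum of their conditional probabilities of doing so. A draw hits the row with probability at most $2/m$. Hence, through round $K$,
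$$V\le\eta n/10+\eta n/25\le\eta n/5.$$
The process $\exp(U-(e-1)V)$ is a nonnegative supermartingale starting at $1$. So the probability that $U$ ever exceeds $\eta n$ while $V\le\eta n/5$ is at most $e^{-\eta n/2}\le m^{-50}$. Columns are treated in the same way, with $m$ and $n$ exchanged. The total failure probability is at most $2m^{-8}+2m^{-49}\le m^{-5}$.

Finally, suppose that $F$ is symmetric, and keep $c=0$ throughout. The centering condition in (8) was used only to remove the linear term of $\varphi_\Lambda$, which is purely imaginary. Since $\varphi$ is real, $\operatorname{Re}\varphi_G=\varphi\operatorname{Re}\varphi_\Lambda$, and (11) holds for $\operatorname{Re}\tilde\varphi$ without centering. The rest of the proof is unchanged, with Lemma 3.6 applied to $X=A$. $\square$

## 4 Recovery rates

We now compare Theorems 2.1 and 3.2 on two classes of noise laws, modeled on the ordinary smooth and supersmooth classes of deconvolution [12]. In both, $\varphi$ is assumed continuously differentiable on $[1,\infty)$, and the inequalities are required for all $T>0$ and $t\ge1$.

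- *Polynomial type $\beta\ge1$.* The law $F$ has a bounded density, $a(T)\ge c_F(1+T)^{-\beta}$, and $|\varphi(t)|+|\varphi'(t)|\le C_Ft^{-\beta}$. Put $\omega(x)=x^{-1/(2\beta-1)}$.
- *Exponential type $\zeta>0$.* We have $a(T)\ge c_Fe^{-C_FT^\zeta}$ and $|\varphi(t)|+|\varphi'(t)|\le C_Fe^{-c_Ft^\zeta}$. Put $\omega(x)=(\log x)^{-1/\zeta}$.

The lower bounds concern octave averages only, so $\varphi$ may have zeros. The uniform law, with $\varphi(t)=\sin t/t$, has $\beta=1$. The triangular and Laplace laws have $\beta=2$. The gamma law with $\varphi(t)=(1-it)^{-\beta}$ has type $\beta$. The Cauchy and logistic laws have $\zeta=1$, and the Gaussian law has $\zeta=2$.

Let $\mathfrak R$ be the infimum of all $\rho$ for which some estimator, *knowing $F$*, achieves $d_\infty(\hat A,A)\le\rho$ with probability greater than $1/2$, for all $B\in\mathcal N(\alpha)$ and all $A\in\mathcal M(\nu)$ with $\|A\|_\infty\le M$.

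**Theorem 4.1.** *Let the assumptions of Theorem 3.2 hold with $M\ge1$, and put $n_*=\varepsilon^2n/(\nu\log m)$.*

*i. If $F$ is of polynomial or exponential type and $n_*\ge C_F\log(2M/\varepsilon)$, then with probability at least $1-m^{-5}$,*
$$d_\infty(\hat A,A)\le40\nu\,\theta_{\hat K}\le C_F\,\nu\varepsilon\,\omega(n_*).$$

*Now fix $F$, $\nu\ge6$, and $0<\alpha\le\varepsilon\le c_0/\nu$, and let $n/(\log m\,\log2M)\to\infty$.*

*ii. If $F$ is of either type, then $\mathfrak R\asymp\omega(n/\log m)$, with constants depending on the fixed quantities. Algorithm 3.1 attains this rate.*

*iii. If $\varphi$ does not vanish identically on any interval $[T,2T]$, $T>0$, then the error of Algorithm 3.1 tends to zero in probability, uniformly in $A$ and $B$. If $\varphi$ has compact support, then $\mathfrak R$ stays bounded away from zero.*

*Proof.* (i). For both types, $\gamma\le2/a^2$ is bounded on $(0,1]$, and at most $\log_2(M/\varepsilon)$ indices $k\ge1$ have $T_k\le1$. Let $T\ge1$. For polynomial type, $q(T)\le C_F/T$, so
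$$\gamma(T)\le C_F(T^{2\beta-1}+T^\beta)\le C_FT^{2\beta-1}.$$
For exponential type, $\gamma(T)\le C_Fe^{C_FT^\zeta}$. Summing over dyadic frequencies, we find that (6) holds whenever $T_K\le T^*:=c_F/\omega(n_*)$.

We have $T_1\le2$, and the hypothesis on $n_*$ ensures $T^*\ge2$. The largest $K$ with $T_K\le T^*$ therefore satisfies $T_K>T^*/2$, and Theorem 3.2 gives the claim.

(ii). The upper bound follows from (i). For the two types we have $\Sigma(T)\le C_FT^{1-2\beta}$ and $\Sigma(T)\le C_Fe^{-c_FT^\zeta}$, respectively. Hence (2) holds with $T=C_F/\omega\big(n/(\alpha\log m)\big)$, and Theorem 2.1 gives the lower bound.

(iii). In the first case $a$ is continuous and positive, and it tends to $1$ at the origin. For any fixed $T^*\ge2$, the function $\gamma$ is therefore bounded on $(0,T^*]$. The sum in (6) over $T_k\le T^*$ is $O(\log2M)=o(n_*)$. Eventually the error is at most $80L\nu\varepsilon/T^*$ with probability at least $1-m^{-5}$, and $T^*$ is arbitrary. In the second case $\Sigma(T)=0$ for some fixed $T$, and Theorem 2.1 applies. $\square$

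The sufficient condition in (iii) covers every law with a finite exponential moment, for which $\varphi$ is analytic, and every infinitely divisible law, for which $\varphi$ has no zeros. In the setting of (ii), the second part of Theorem 2.1 also bounds the root mean square error below by a multiple of $\omega(n)$. The scheme is thus optimal for $d_2$ as well, up to the factor $\log m$ inside $\omega$.

We do not claim optimal dependence on $\nu$ or $\alpha$, and the absolute constants have not been tuned for computation. For laws whose spectral energy nearly vanishes on one octave and returns on a later one, Theorems 2.1 and 3.2 both remain valid but need not match.

## Appendix: Inconsistency of the least-squares formulation

Call $(\hat A,\hat B)$ a *blockwise minimizer* of (1) if each component is optimal when the other is held fixed. This includes all global minimizers and, for $\mu=0$, all fixed points of the alternating projection method in [14].

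**Theorem A.1.** *Let $F$ have finite variance and an even density $f$ that is nonincreasing on $(0,\infty)$, and fix $0<\alpha<1$. There is $b>0$ with the following property. Let $m=n$ and $A=J$. Let $B$ have exactly $\lfloor\alpha n\rfloor$ nonzero entries in each row and column, all equal to $-b$. Let $N$ be the leading $n\times n$ block of an infinite i.i.d. array with law $F$. Then, almost surely, every sequence of blockwise minimizers of (1), with arbitrary $r\ge1$, $s\le n^2/2$, and $\mu\ge0$, satisfies*
$$\liminf_{n\to\infty}\ n^{-1}\|\hat A-A\|_F>0.$$

*Proof.* Choose $b>0$ in the support of the measure $-df$. Then $f(x+b)\le f(x-b)$ for all $x>0$, with strict inequality for $0<x<b$.

By Hoeffding's inequality and the Borel–Cantelli lemma, the empirical law of the entries of $B+N$ almost surely converges weakly to the law with density $(1-\alpha)f(x)+\alpha f(x+b)$. Its second moments stay bounded by the strong law of large numbers. Suppose that $\|\hat A-J\|_F/n\to0$ along a subsequence. Then the entries of $Z-\hat A$ have the same two properties.

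The residual $E=Z-\hat A-\hat B$ arises from $Z-\hat A$ by deleting $s$ entries of largest modulus. At least half of the entries are retained. Along a further subsequence, the largest retained modulus therefore tends to some $\lambda\in(0,\infty]$. By uniform integrability and the evenness of $f$,
$$n^{-2}\langle E,J\rangle\to\alpha\int_0^\lambda x\,\big(f(x+b)-f(x-b)\big)\,dx<0.$$

On the other hand, optimality of $\hat A$ among its own multiples gives $\langle E,\hat A\rangle=\mu\|\hat A\|_F^2\ge0$. Hence
$$n^{-2}\langle E,J\rangle\ge-n^{-2}\|E\|_F\|\hat A-J\|_F\to0,$$
a contradiction. $\square$
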